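# The Price of Infinite Support in Uniform Convergence Rates for Kernel Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the strong mixing exponent above which a kernel average attains the independent-data uniform rate, and below which it can miss that rate by a power of the sample size. The data are stationary with bounded $k$-fold joint densities, the kernel is Lipschitz with thin tails, and the response has enough moments for the bandwidth. For $k\ge3$ the exponent can depend on the region of uniformity and on the tails of the regressors. For a twice differentiable density on $\mathbb R^d$, with the optimal bandwidth and bounded joint densities of all orders, it is $2/(d+2)$ on balls of polynomial radius, but $(d+2)/2$ on the whole space if no tail condition is imposed.

## 1 Introduction

This paper asks whether uniform convergence over an unbounded sample space requires faster mixing than uniform convergence over a compact set. We show that it can, and we compute by how much.

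Uniform rates for kernel estimators under strong mixing were obtained by Liebscher (1996), Masry (1996), Bosq (1998) and Fan and Yao (2003), among others. Hansen (2004) takes the supremum over all of $\mathbb R^d$. He assumes mixing coefficients of order $j^{-\beta}$, and his lower limit on $\beta$ rises with the dimension and with the thickness of the regressors' tails. The revised version, Hansen (2008), similarly requires more mixing for faster expanding sets. It was extended by Kristensen (2009) and by Matsuoka and Torrent (2026). These conditions come from union bounds over a grid. We know of no earlier example showing that the region or the tails affect the mixing rate that is needed.

The answer depends on how many observations have a bounded joint density. If only pairs are controlled, as in Hansen's work, the region and the tails play no role. If $k\ge3$ observations are controlled, far weaker dependence conditions can suffice on compact sets, including non-summable mixing coefficients. This gain shrinks as the region grows and the tails thicken, and it can vanish altogether. Our main result is the exact critical exponent as a function of $k$, the dimension, the bandwidth, the moments, the radius and the tail index. Below it, one fixed process defeats the rate with probability tending to one. We do not treat the critical value itself, and the lower bounds concern kernel estimators rather than all estimators.

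Independent-data rates under long memory are known in other frameworks. See Wu, Huang and Huang (2010) for causal processes, and Deb and Mukherjee (2024) for absolutely regular data and large function classes.

Our upper bound avoids multiplying the mixing coefficient by the size of the grid. It combines the first-passage splitting of Hoffmann-Jørgensen (1974) with a Hilbert space covariance inequality of the kind in Dehling and Philipp (1982), which follows from Grothendieck's inequality. The examples use rare long episodes, a familiar source of counterexamples for mixing sequences (Doukhan, Massart and Rio, 1994). Here the episodes are thinned in time and placed at random locations in the tails.

Section 2 states the results for kernel averages. Sections 3 and 4 specialize them to densities and to trimmed regression. The Appendix contains all proofs.

## 2 Basic Results

For observations $\{X_i,Y_i\}$ in $\mathbb R^d\times\mathbb R$, set

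$$\hat G_h(x)=\frac1n\sum_{i=1}^nY_iG\Big(\frac{x-X_i}{h}\Big),\qquad h=n^{-\gamma+o(1)},\quad 0<\gamma<1/d. \tag{1}$$

Write $\theta=\gamma d$, $r_n=(\log n/(nh^d))^{1/2}$ and $\bar Y_i=\max(1,|Y_i|)$. For $0\le\lambda\le\infty$ let

$$\Delta_n(\lambda)=\sup_{|x|\le n^\lambda}\big|\hat G_h(x)-E\hat G_h(x)\big|.$$

Thus $\lambda=0$ gives the unit ball and $\lambda=\infty$ gives $\mathbb R^d$.

**Assumption 1** *$G$ is Lipschitz, is not identically zero, and satisfies $|G(u)|\le\Lambda(1+|u|)^{-\eta}$ for some $\Lambda<\infty$ and $\eta>1/\gamma$.*

**Assumption 2** *The sequence is strictly stationary with strong mixing coefficients $\alpha_j=O(j^{-\beta})$, $\beta>0$, and $X_i$ has a density $f$. For some $s$ with $2/(1-\theta)<s\le\infty$,*

$$E\bar Y_i^s<\infty,\qquad \sup_xE(\bar Y_i^s\mid X_i=x)f(x)<\infty, \tag{2}$$

*and for some $0\le\mu\le\infty$,*

$$E(|Y_i|\mid X_i=x)f(x)=O(|x|^{-\mu}),\qquad |x|\to\infty. \tag{3}$$

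Here $s=\infty$ means that $Y_i$ and $f$ are bounded, and $\mu=\infty$ means that $X_i$ has bounded support. With $\mu=0$ there is no tail condition. The lower limit on $s$ keeps the largest response below $(nh^d)^{1/2}$.

**Assumption 3** *There are $k\in\{2,3,\dots,\infty\}$, $\tau\in[0,1]$ and $j^*\ge1$ such that, for each integer $2\le r\le k$ and some $\Psi_r<\infty$,*

$$E\prod_{l=1}^r\bar Y_{i_l}^{\tau}1(X_{i_l}\in A_l)\le\Psi_r\prod_{l=1}^r\operatorname{vol}(A_l) \tag{4}$$

*for all Borel sets $A_l$ and all times $i_1,\dots,i_r$ that are pairwise at least $j^*$ apart.*

For $\tau=0$ this says that the joint densities of up to $k$ separated regressors are bounded. Hansen (2004) has $k=2$ and $\tau=0$, while $\tau=1$ corresponds to the cross-moment condition of Hansen (2008). If the conditional density of $X_i$ given $\{X_j:j\le i-j^*\}$ is bounded, then (4) holds with $k=\infty$ and $\tau=0$.

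Define

$$\lambda_*=\min\Big\{\lambda,\frac{1+\theta}{2(\mu-d)_+}\Big\},\qquad \ell_2=(1+\theta)\Big(1-\frac{k(s-\tau)}{2(k-1)(s-1)}\Big)-\frac{d\lambda_*}{k-1}, \tag{5}$$

and

$$\beta_0=\frac{k(s-\tau)}{(k-1)(s-2)},\qquad\beta_1=\frac{s(1+\theta)}{s(1-\theta)-2},\qquad\beta_2=\frac1{(\ell_2)_+}-1.$$

We read $1/0$ as $\infty$ and infinite values of $k$ or $s$ as limits, and we put $\beta_2=\infty$ when $\lambda_*=\infty$. The critical exponent is

$$\beta^*=\min\{\max(\beta_0,\beta_1),\ \beta_2\}. \tag{6}$$

We begin with a variance bound for blocks.

**Theorem 1** *Let Assumptions 1–3 hold. Suppose that $\beta>\beta_0$ and $L\le n$, or that $\beta>\beta_2$ and $L\le n^\ell$ for a fixed $\ell<\ell_2$. Then for large $n$ and all $x$,*

$$\operatorname{Var}\Big(\sum_{i=1}^LY_iG\Big(\frac{x-X_i}h\Big)\Big)\le CLh^d,$$

*where $C$ depends on the process only through the constants in the assumptions.*

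The next two theorems are the main result.

**Theorem 2** *If Assumptions 1–3 hold and $\beta>\beta^*$, then $\Delta_n(\lambda)=O_p(h^dr_n)$.*

**Theorem 3** *Fix $d,\gamma,s,\mu,k,\tau,\lambda$ in the ranges above, and let $0<\beta<\beta^*$. There are $\varepsilon_0>0$ and a process satisfying Assumptions 2 and 3, with $j^*=1$, such that*

$$P\big(\Delta_n(\lambda)>n^{\varepsilon_0}h^dr_n\big)\to1$$

*for every $G$ satisfying Assumption 1 and every bandwidth as in (1). If $s=\infty$, one can take $Y_i=1$.*

The region and the tails enter (6) only through $\beta_2$. Informally, the mixing rate permits about one episode of length $n^{1/(1+\beta)}$ in the sample. Such an episode spoils the rate if it deposits more than $(nh^d)^{1/2}$ in one cube of side $h$. Condition (4) limits repeated visits to each given cube, so an episode can evade it by choosing its cube at random from a large region. The largest useful region has radius $n^{\lambda_*}$. For $d=1$ and $\lambda=\infty$ this is, up to a factor $n^{o(1)}$, the radius at which Hansen (2004) cuts off the sample space in his proof.

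For $k=2$ we have $\beta_2=\infty$, so $\mu$ and $\lambda$ drop out. The examples also satisfy the lead moment condition (6) of Hansen (2004), and they show that two statements of that preliminary draft need repair for finite $s$. Its Theorem 2 fails when $s$ is close to $2/(1-\theta)$, since $\beta_1$ then diverges. Its Theorem 1 fails for $(2s-2)/(s-2)<\beta<2s/(s-2)$ and small $\gamma$, by Case B in the proof of our Theorem 3.

## 3 Density Estimation

Let $\hat f(x)=(nh^d)^{-1}\sum_{i=1}^nK((x-X_i)/h)$.

**Assumption 4** *$K$ is a symmetric probability density satisfying Assumption 1 with $\eta>d+4$. The bandwidth is $h=(\log n/n)^{1/(d+4)}$, and $f$ has bounded continuous second derivatives.*

Now $r_n=h^2=(\log n/n)^{2/(d+4)}$, the optimal rate for independent data. For $k\ge3$ put

$$\beta_f=\min\Big\{\frac{d+2}2,\ \frac{(d+4)(k-1)}{(d+2)(k-2-\kappa)_+}-1\Big\},\qquad\kappa=\min\Big\{\frac{d(d+4)}{d+2}\lambda,\ \frac d{(\mu-d)_+}\Big\}, \tag{7}$$

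with $\beta_f=(d+2)/2$ when $\kappa=\infty$.

**Theorem 4** *Consider processes satisfying Assumptions 2–4 with $Y_i=1$, $s=\infty$ and $k\ge3$. If $\beta>\beta_f$, then*

$$\sup_{|x|\le n^\lambda}|\hat f(x)-f(x)|=O_p(r_n).$$

*If $\beta<\beta_f$, then for some such process and some $\varepsilon_0>0$ the supremum exceeds $n^{\varepsilon_0}r_n$ with probability tending to one.*

Take $k=\infty$ and $\mu=d$. For every

$$\frac2{d+2}<\beta<\frac{d+2}2$$

we obtain a process, with all finite-dimensional densities bounded, for which $\hat f$ attains the optimal rate on every ball of polynomial radius but misses it by a power of $n$ on $\mathbb R^d$. Any tail index $\mu>d$ restores the rate on $\mathbb R^d$.

For finite $k$ the effect of the tails is gradual. If $d=k=4$, the critical exponent on the unit ball is $1$. On $\mathbb R^4$ it is $(\mu-2)/(\mu-6)$ for $\mu\ge8$, and $3$ for $\mu\le8$.

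The table compares (7) with the earlier sufficient conditions at $\gamma=1/(d+4)$, each in its most favourable case.

| | Exponent | $d=1$ | $d=4$ | $d=10$ |
|---|---|---|---|---|
| Hansen (2004) | $(2d^2+9d+6)/4$ | $17/4$ | $37/2$ | $74$ |
| Hansen (2008) | $2d+1$ | $3$ | $9$ | $21$ |
| $\mathbb R^d$, no tail condition, $k\ge3$ | $(d+2)/2$ | $3/2$ | $3$ | $6$ |
| Unit ball, $k=3$ | $\min\{\frac{d+2}2,\frac{d+6}{d+2}\}$ | $3/2$ | $5/3$ | $4/3$ |
| Unit ball, $k=\infty$ | $2/(d+2)$ | $2/3$ | $1/3$ | $1/6$ |

The first two rows assume only $k=2$. Once triples are controlled, $\beta>2$ suffices on compact sets in every dimension.

Our examples are also absolutely regular at rate $j^{-\beta}$. They are therefore incompatible with Theorem 2.1 of Escanciano (2020), which states a uniform rate on unbounded supports for every $\beta>1$ when the response is bounded.

## 4 Nadaraya-Watson Estimator

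Let $m(x)=E(Y_i\mid X_i=x)$ and

$$\hat m(x)=\frac{\sum_{i=1}^nY_iK((x-X_i)/h)}{\sum_{i=1}^nK((x-X_i)/h)}.$$

As in Andrews (1995) and Hansen (2004), we measure the error on the trimmed set $A_n=\{x:f(x)\ge\delta_n\}$.

**Assumption 5** *The function $m$ is bounded, and $mf$ has bounded continuous second derivatives. Further, $d<\mu<\infty$, $f(x)=O(|x|^{-\mu})$, and $\delta_n=n^{-\zeta}$ with $0<\zeta<2/(d+4)$.*

**Theorem 5** *Consider processes satisfying Assumptions 2–5 with $k\ge3$, and evaluate $\beta^*$ at $\lambda=\zeta/\mu$. If $\beta>\beta^*$, then*

$$\sup_{x\in A_n}|\hat m(x)-m(x)|=O_p(\delta_n^{-1}r_n).$$

*If $\beta<\beta^*$, then for some such process and some $\varepsilon_0>0$ the supremum exceeds $n^{\varepsilon_0}\delta_n^{-1}r_n$ with probability at least $1/2-o(1)$.*

The factor $\delta_n^{-1}$, in place of the $\delta_n^{-2}$ of Hansen (2004), is already in Hansen (2008). The new point is that the trimming level can change the mixing rate needed to achieve it. For bounded responses and $d=k=4$, the critical exponent is $(3\mu+8\zeta)/(3\mu-8\zeta)$.

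## 5 Appendix

The letters $C$ and $c$ denote positive constants, and $v=h^d$. The coefficient of two σ-fields is $\alpha=\sup|P(A\cap A')-P(A)P(A')|$. Besides Bernstein's maximal inequality, we use four known facts.

**(F1)** (Davydov, 1968; Rio, 2017, Chapter 1.) Let $U,V$ be measurable for σ-fields with coefficient $\alpha$. If $1/p_1+1/p_2<1$, then $|\operatorname{Cov}(U,V)|\le8\alpha^{1-1/p_1-1/p_2}\|U\|_{p_1}\|V\|_{p_2}$. If $|U|,|V|\le1$, then $|\operatorname{Cov}(U,V)|\le4\alpha$.

**(F2)** (Grothendieck's inequality; Krivine, 1979.) Suppose that an absolutely summable real array satisfies $|\sum c_{ij}u_iu'_j|\le1$ for all $u_i,u'_j\in[-1,1]$. Then $|\sum c_{ij}\langle u_i,u'_j\rangle|\le2$ for all vectors in the unit ball of a real Hilbert space.

**(F3)** (Rio, 2017, Chapter 5.) Let $V$ take values in an interval of length $l$, and let $\sigma(V)$ and $\mathcal A$ have coefficient $\alpha$. With an auxiliary independent uniform variable one can construct $V^*$, distributed as $V$ and independent of $\mathcal A$, with $E|V-V^*|\le2l\alpha$.

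**(F4)** (Erdős, 1945.) A sum of $J$ numbers of modulus at least $1$, with independent fair signs, lies in a given open interval of length $2$ with probability at most $J^{-1/2}$.

In proving Theorems 1 and 2 we may take $k$ and $s$ finite, since the strict inequalities persist when infinite values are replaced by large finite ones. Define $a\ge1$ and $p>1$ by

$$a=\frac{s-\tau}{s-1},\qquad 1-\frac1p=\frac{k-1}{ka}.$$

Partition $\mathbb R^d$ into cubes $Q$ of side $h$, and let $g_Q(x)=\sup_{u\in Q}|G((x-u)/h)|$. Since $\eta>d$, we have $\sum_Qg_Q(x)\le C$ for all $x$.

Fix a cube $Q$ and a set $I$ of at most $m$ times. Let $T$, $M$ and $S$ be the sum, the maximum and the sum of $s$th powers of the variables $\bar Y_i1(X_i\in Q)$, $i\in I$. Let $F$ be the sum of $\prod_{l=1}^k\bar Y_{i_l}^\tau1(X_{i_l}\in Q)$ over the ordered $k$-tuples in $I$ whose entries are pairwise at least $j^*$ apart. By (2) and (4), $ES\le Cmv$ and $EF\le C(mv)^k$.

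**Lemma 1** *Let $H=T\,1(T>4kj^*M)$. Then $T\le CM+H$, $H\le2F^{1/(ka)}S^{1-1/a}$, and*

$$\|M\|_\nu\le C(mv)^{1/\nu}\ \ (1\le\nu\le s),\qquad\|H\|_p\le Cmv,\qquad\|H\|_s\le Cmv^{1/s}. \tag{8}$$

**Proof.** Put $T_\tau=\sum_{i\in I}\bar Y_i^\tau1(X_i\in Q)$ and suppose $H>0$. Since $T\le T_\tau M^{1-\tau}$, we have $T_\tau>4kj^*M^\tau$. Choose the entries of a tuple one at a time. Each entry excludes fewer than $2j^*$ terms of $T_\tau$, each at most $M^\tau$. Hence $F\ge(T_\tau/2)^k$.

Because $1=\tau/a+s(1-1/a)$, Hölder's inequality gives $T\le T_\tau^{1/a}S^{1-1/a}$. This proves the pointwise bound on $H$. The bound on $\|H\|_p$ follows from Hölder's inequality and $1/p=1/(ka)+1-1/a$. The other two bounds follow from $M^\nu\le S$ and $H\le T$. ■

**Proof of Theorem 1.** Consider two intervals of at most $m$ times each, at distance at least $m\ge j^*$. Let $U$ and $\tilde U$ be the sums of $Y_iG((x-X_i)/h)$ over them. By Lemma 1 we can write $U=U'+U''$, where both parts are functions of the observations in the first interval and

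$$|U'|\le C\sum_Qg_Q(x)M(Q),\qquad|U''|\le\sum_Qg_Q(x)H(Q).$$

By Minkowski's inequality, $U'$ and $U''$ obey the bounds (8) for $M$ and $H$ respectively. Split $\tilde U$ in the same way.

First, we claim that

$$|\operatorname{Cov}(U',\tilde U')|\le Cmv\,\min\{mv,(mv)^{-1}\}^{1-2/s}. \tag{9}$$

For $mv\ge1$ this follows from $\|U'\|_2\le\|U'\|_s\le C(mv)^{1/s}$. For $mv<1$, let $M$ and $\tilde M$ refer to the two intervals and to any two cubes. Then $E[(M\tilde M)^\tau;M\tilde M>0]\le C(mv)^2$ by (4), and $E(M\tilde M)^{s/2}\le Cmv$ by (8). The number $\omega=(s-2)/(s-2\tau)$ lies in $[1-2/s,1]$ and satisfies $\omega\tau+(1-\omega)s/2=1$. Hölder's inequality therefore gives $EM\tilde M\le C(mv)^{1+\omega}$. Together with $EM\,E\tilde M\le C(mv)^2$, this proves (9).

Second, we find $\nu>2$ and numbers $e_m$ such that

$$\alpha_m^{1/2-1/\nu}\|U''\|_\nu\le C(mv\,e_m)^{1/2},\qquad\sum_{m\le L,\ m\text{ dyadic}}(e_m^{1/2}+e_m)\le C. \tag{10}$$

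If $\beta>\beta_0$, interpolate between $L^p$ and $L^s$ with weight $(s-2)/(2(s-1))$ on $L^p$. This gives $\|U''\|_\nu\le Cmv^{1/2}$ with $1/\nu=1/2-1/(2\beta_0)$. So $e_m=m^{1-\beta/\beta_0}$ works.

If $\beta>\beta_2$, then $\ell_2>0$, which forces $p>2$. Take $\nu=p$ and $e_m=vm^{1-\beta(1-2/p)}$. We may increase $\ell$ so that $1/(1+\beta)<\ell<\ell_2$. By (5), $2\ell(1-1/p)<(1+\theta)(1-2/p)$. Since $\beta\ell>1-\ell$,

$$\ell\big(1-\beta(1-2/p)\big)<2\ell(1-1/p)-(1-2/p)<\theta.$$

Hence $e_m\le n^{-c}$ for all $m\le L$, and (10) again holds.

Apply (F1) to the three covariances that involve $U''$ or $\tilde U''$, using $\|U'\|_2\le C(mv)^{1/2}$ and the same bound for $\tilde U'$. With (9) this yields

$$|\operatorname{Cov}(U,\tilde U)|\le Cmv\Big(\min\{mv,(mv)^{-1}\}^{1-2/s}+e_m^{1/2}+e_m\Big). \tag{11}$$

Finally, fix a power of two $m_0\ge j^*$. There are $O(L)$ pairs of times in equal or adjacent dyadic intervals of length $m_0$, and each pair contributes $O(v)$ to the variance. The other pairs are partitioned by the products of two distinct non-adjacent dyadic intervals of a common length $m\in[m_0,L]$ whose parents are adjacent. We intersect these intervals with $[1,L]$. There are $O(L/m)$ products at scale $m$, so summing (11) gives $O(Lv)$. ■

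The next lemma replaces the union bound.

**Lemma 2** *Let $\mathcal X$ be countable, and let $V_1,\dots,V_R$ be random functions from $\mathcal X$ to $[-t,t]$. Suppose that for each $i$ the σ-fields $\sigma(V_1,\dots,V_i)$ and $\sigma(V_{i+1},\dots,V_R)$ have coefficient at most $\alpha$. For an interval $I$, let $O_I(x)$ be the maximum of $|\sum_{i\in I'}V_i(x)|$ over subintervals $I'\subset I$, and let $O=O_{[1,R]}$. Assume that, for some $0<\delta<1$ and $\Gamma>0$,*

$$16R\alpha\le\delta^2,\qquad\sup_xP(O(x)>t)\le\delta^2/2,\qquad\sum_xP(O(x)>t)\le\Gamma.$$

*If $J$ is a positive integer with $\Gamma\delta^{J-1}<1$, then $P(\sup_xO(x)>3^Jt)\le(J+1)\delta$.*

**Proof.** Let $\mathcal S_j(I)=\{x:O_I(x)>3^jt\}$ and $\Gamma_j=\Gamma\delta^{j-1}$. Let $E_j$ be the event $|\mathcal S_j([1,R])|\le\Gamma_j$. Markov's inequality gives $P(E_0^c)\le\delta$, and on $E_J$ the set $\mathcal S_J([1,R])$ is empty. It suffices to show that $P(E_j\cap E_{j+1}^c)\le\delta$.

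Define

$$\mathcal A_i=\mathcal S_j([1,i])\setminus\mathcal S_j([1,i-1]),\qquad\mathcal B_i=\mathcal S_j([i+1,R]),$$

except that $\mathcal A_i$ is declared empty if $|\mathcal S_j([1,i])|>\Gamma_j$, and $\mathcal B_i$ is declared empty if $|\mathcal S_j([i+1,R])|>\Gamma_j$. Then $\sum_i|\mathcal A_i|\le\Gamma_j$ and $|\mathcal B_i|\le\Gamma_j$ always.

We have $O\le O_{[1,i-1]}+t+O_{[i+1,R]}$. For $x\in\mathcal S_{j+1}([1,R])$, take the first $i$ with $O_{[1,i]}(x)>3^jt$. Then $O_{[i+1,R]}(x)>3^jt$ as well. Hence on $E_j$,

$$|\mathcal S_{j+1}([1,R])|\le\sum_i|\mathcal A_i\cap\mathcal B_i|.$$

The set $\mathcal A_i$ depends only on $V_1,\dots,V_i$, and $\mathcal B_i$ only on $V_{i+1},\dots,V_R$. Consider the array

$$P(\mathcal A_i=A,\mathcal B_i=A')-P(\mathcal A_i=A)P(\mathcal B_i=A'),$$

indexed by finite sets $A,A'$. By (F1) its scalar bilinear form is bounded by $4\alpha$. The indicator vectors of the sets that occur have norm at most $\Gamma_j^{1/2}$ in $\ell^2(\mathcal X)$. So (F2) gives

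$$E|\mathcal A_i\cap\mathcal B_i|\le\sum_xP(x\in\mathcal A_i)P(x\in\mathcal B_i)+8\alpha\Gamma_j\le\tfrac12\delta^2E|\mathcal A_i|+8\alpha\Gamma_j.$$

The sum over $i$ is at most $\delta^2\Gamma_j=\delta\Gamma_{j+1}$. Markov's inequality completes the proof. ■

**Proof of Theorem 2.** Let

$$\ell_1=\frac1{1+\beta_1}=\frac{s(1-\theta)-2}{2(s-1)}.$$

There are two cases. In Case I, $\beta>\max(\beta_0,\beta_1)$, and we fix $\ell\in(1/(1+\beta),\ell_1)$. In Case II, $\beta>\beta_2$, and we fix $\ell\in(1/(1+\beta),\ell_2)$. In both cases $\ell<(1+\theta)/2$. For a small $\varepsilon>0$ put

$$L=\lfloor n^\ell\rfloor,\qquad R=\lceil n/L\rceil,\qquad t=(nv\log n)^{1/2},\qquad D=n^{(1-\theta)/2-\varepsilon}.$$

Then $R\alpha_L\le n^{-c}$ and $Lv=o(D)$. We must show that $n\Delta_n(\lambda)=O_p(t)$.

*Step 1: distant observations.* In Case II, $\lambda_*$ is finite, and we replace $Y_i$ by $Y_i1(|X_i|\le\rho)$ with $\rho=n^{\lambda_*+\varepsilon}$. This changes $n\Delta_n(\lambda)$ by $o_p(t)$. Indeed, if $\lambda_*=\lambda$, the removed terms have $|x-X_i|\ge1$ and contribute $O_p(nh^\eta)=o_p(1)$. If $\lambda_*<\lambda$, then $\mu>d$, and (3) gives

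$$nE|Y_i|1(|X_i|>\rho)\le Cn\rho^{d-\mu}=o(t).$$

The left side is eventually zero when $\mu=\infty$. The replacement preserves the constants in the assumptions. From now on all suprema are over $\mathbb R^d$.

*Step 2: no block is large.* Split $[1,n]$ into $R$ consecutive blocks of length $L$, the last possibly shorter. Let $U_j(x)$ be the sum of $Y_iG((x-X_i)/h)$ over block $j$. We claim that

$$\xi_n:=\sum_jP\big(\sup_x|U_j(x)|>D\big)\to0. \tag{12}$$

In Case I, $\|\sup_x|U_j(x)|\|_s\le CL$. So $\xi_n\le CnL^{s-1}D^{-s}$, which tends to zero for small $\varepsilon$ because $\ell<\ell_1$.

In Case II, let $S^+$ and $F^+$ be the sums of $S$ and $F$ for block $j$ over the $O(\rho^d/v)$ cubes that meet the ball of radius $\rho$. Lemma 1 gives

$$\sup_x|U_j(x)|\le C(S^+)^{1/s}+C(F^+)^{1/(ka)}(S^+)^{1-1/a}.$$

Here $ES^+\le CL$ and $EF^+\le CL\rho^d(Lv)^{k-1}$. So, outside an event of probability $CLn^{-1-\varepsilon}$,

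$$S^+\le n^{1+\varepsilon},\qquad F^+\le n^{1+\varepsilon}\rho^d(Lv)^{k-1}.$$

Up to $O(\varepsilon)$, the exponents of $n$ in the two terms are then $1/s$ and

$$\frac{1+d\lambda_*+(k-1)(\ell-\theta)}{ka}+1-\frac1a=\frac{1-\theta}2-\frac{(k-1)(\ell_2-\ell)}{ka}.$$

Both are below $(1-\theta)/2$, so (12) holds for small $\varepsilon$.

*Step 3: clipping and discretization.* Let $\bar U_j$ be $U_j$ clipped to $[-D,D]$, and let $V_j=\bar U_j-E\bar U_j$. Clipping does not increase variance, so $\sum_jEV_j(x)^2\le Cnv$ by Theorem 1. By (12), $\bar U_j\equiv U_j$ for all $j$ with probability tending to one.

Since $|EU_j|\le CLv\le D$, we have $|U_j-\bar U_j|\le|U_j-EU_j|\,1(|U_j|>D)$. The Cauchy–Schwarz inequality gives

$$\sup_x\sum_jE|U_j(x)-\bar U_j(x)|\le C(nv\xi_n)^{1/2}=o(t).$$

Because $G$ is Lipschitz, restricting $n(\hat G_h-E\hat G_h)$ to the grid $\mathcal X=n^{-2}\mathbb Z^d$ changes its supremum by $O_p(1/(nh))=o_p(1)$. It remains to show that $\sup_{x\in\mathcal X}|\sum_jV_j(x)|=O_p(t)$.

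*Step 4: application of Lemma 2.* We treat odd and even $j$ separately, so that the mixing hypothesis holds with $\alpha=\alpha_L$. For fixed $x$, successive use of (F3) gives independent variables $V_j^*$, distributed as $V_j(x)$, with $E|V_j(x)-V_j^*|\le8D\alpha_L$. Moreover,

$$O(x)\le2\max_i\Big|\sum_{j\le i}V_j^*\Big|+\sum_j|V_j(x)-V_j^*|.$$

Since $Dt=o(nv)$, the inequalities of Bernstein and Markov give, uniformly in $x$,

$$P(O(x)>t)\le2\exp\Big(-\frac{ct^2}{nv+Dt}\Big)+\frac{16DR\alpha_L}t\le n^{-c'}$$

for some $c'>0$. Also $\sum_{x\in\mathcal X}|G((x-u)/h)|\le Cn^{2d}$ for every $u$. Hence

$$\sum_{x\in\mathcal X}P(O(x)>t)\le\frac2t\sum_{x\in\mathcal X}\sum_jE|U_j(x)|\le n^{2d+2}.$$

For large $n$, Lemma 2 thus applies with $\Gamma=n^{2d+2}$, with $\delta$ a small negative power of $n$, and with $J$ independent of $n$. The supremum is at most $3^Jt$ with probability tending to one. ■

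**Proof of Theorem 3.** We describe a family of processes and then choose its parameters.

*The process.* Levels are the powers of two $N\ge N_0$. Level $N$ has

$$L_N=\lceil N^\ell\rceil,\qquad\pi_N=N^{-w},\qquad q_N\in(0,1],\qquad B_N=N^b\ge1,\qquad\rho_N\ge1,$$

where $\ell,w>0$. Take $N_0$ large, and in particular so large that $\sum_N\pi_N\le1/2$. A *slot* of level $N$ is an interval of $L_N$ consecutive integers. Fix a small $\varepsilon>0$ and draw the following independently.

- Each slot of level $N$ is *active* with probability $\pi_N/L_N$. It has a center $z$, whose law depends only on $N$ and is supported in $\{|z|\le\rho_N/2\}$.
- For each time $i$ in the slot there is a coin with success probability $q_N$, and a displacement $\chi_i$ uniform on the ball of radius $N^{-\gamma-\varepsilon^2}$.
- Each time $i$ has a background variable $X_i^0$, with a smooth density $f_0$ supported in the unit ball.

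An active slot *claims* those of its times at which its coin succeeds. If exactly one slot claims $i$, that slot *owns* $i$, and $(X_i,Y_i)=(z+\chi_i,B_N)$. Otherwise $(X_i,Y_i)=(X_i^0,1)$. This process is a shift-invariant function of an i.i.d. sequence, so it is stationary and ergodic.

Let $\Omega_N$ bound the density of $z+\chi_i$, and put $\theta'=\theta+d\varepsilon^2$. When $s=\infty$ we take $B_N=1$ and read $B_N^s$ as $1$. We shall arrange that

$$w\ge\beta\ell,\qquad w+\ell<1,\qquad q_NL_N\to\infty, \tag{13}$$

$$\sum_N\pi_Nq_NB_N^s(1+\Omega_N)<\infty, \tag{14}$$

$$\sum_N\pi_N(q_NB_N^\tau)^r\,\Omega_NN^{\theta'(r-1)}<\infty\qquad(2\le r\le k), \tag{15}$$

$$\rho_N\equiv1\quad\text{or}\quad\sum_N\pi_Nq_NB_N\Omega_N\rho_N^\mu<\infty. \tag{16}$$

*The assumptions hold.* Delete all slots that contain both $0$ and $j$. The observations up to time $0$ and those from time $j$ onward then become independent. The deletion changes the process with probability at most $\sum_{N:L_N>j}\pi_N$. Hence

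$$\alpha_j\le3\sum_{N:L_N>j}\pi_N\le Cj^{-w/\ell}\le Cj^{-\beta}.$$

The same bound holds for the absolute regularity coefficient.

For any power $u\ge0$,

$$Y_i^u1(X_i\in A)\le1(X_i^0\in A)+\sum_{\text{slots}}1(\text{the slot claims }i)\,B_N^u\,1(z+\chi_i\in A). \tag{17}$$

Taking expectations, (14) gives (2), and (16) gives (3).

For (4), multiply the bounds (17) with $u=\tau$, expand, and group the factors by slot. Different slots and the background variables are independent. At most $L_N$ slots of level $N$ contain a given time, and $\chi_i$ has density at most $CN^{\theta'}$. So a group of $r$ factors, summed over slots, contributes at most a constant times the series (15) times the product of the volumes. Groups of one factor are covered by (14). This proves (4).

The same expansion of $Y_j^s1(X_0\in A)$, with (14), shows that $E(Y_j^s\mid X_0=x)f(x)$ is bounded in $j$ and $x$. This is the lead moment condition mentioned in Section 2.

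*Good slots.* Call an active slot *good* if it owns between $q_NL_N/4$ and $2q_NL_N$ times. The indicator that no active slot contains $i$ is stationary and ergodic, with mean at least $1/2$. So with probability tending to one as $N\to\infty$, at least $L_N/3$ times in a given slot lie in no other active slot. This event is independent of the slot's own activity and coins. Since $q_NL_N\to\infty$, an active slot is good with conditional probability $1-o(1)$.

Given $n$, take the level with $N\le n<2N$. The number of its active slots inside $[1,n]$ is binomial, with mean of order $N^{1-w-\ell}\to\infty$. Apply Markov's inequality to the number of these that are not good. It follows that

$$P\big(\text{at least }cN^{1-w-\ell}\text{ good slots of level }N\text{ lie in }[1,n]\big)\to1. \tag{18}$$

Goodness depends only on the activity indicators and the coins.

Write $W=n(\hat G_h-E\hat G_h)$, and fix $u_0$ with $G(u_0)\ne0$. At level $N$, the displacements are $o(h)$ uniformly. Since $nh^dr_n=n^{(1-\theta)/2+o(1)}$, it suffices to show that $\|W\|>n^{(1-\theta)/2+\varepsilon/2}$ with probability tending to one, where $\|\cdot\|$ is the supremum over $|x|\le n^\lambda$. Because $\beta<\beta^*$, one of the following two cases applies.

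*Case A: $\beta<\min(\beta_1,\beta_2)$.* Fix $\ell$ with $\max(\ell_1,\ell_2)<\ell<1/(1+\beta)$, ignoring $\ell_2$ if $\lambda_*=\infty$. Choose the radii as follows.

- If $\lambda_*=0$, let $\lambda'=0$ and $\rho_N=1$.
- If $0<\lambda_*<\infty$, let $\rho_N=N^{\lambda'}/\log N$. Here $0<\lambda'\le\lambda$ satisfies $(\mu-d)_+\lambda'<(1+\theta)/2$, and is so close to $\lambda_*$ that $\ell>\ell_2'$.
- If $\lambda_*=\infty$, let $\rho_N=e^N$.

In the first two cases, $\ell_2'$ denotes (5) with $\lambda'$ in place of $\lambda_*$.

Let $z/\rho_N$ have a fixed smooth density supported in the ball of radius $1/2$, so that we can take $\Omega_N=C\rho_N^{-d}$. Put $b_0=(1+\theta)/(2(s-1))$ and

$$w=1-\ell-\varepsilon^2,\qquad y=\ell_1+2\varepsilon,\qquad q_N=N^{y-\ell},\qquad b=(b_0-\varepsilon)_+.$$

We use the identities

$$\ell_1+b_0=\frac{1-\theta}2,\qquad\ell_1+\tau b_0=1-\frac{a(1+\theta)}2,\qquad\ell_1+sb_0=1\ \ (s<\infty),$$

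where $a=1$ if $s=\infty$.

For small $\varepsilon$, (13) holds and $q_N\le1$. The exponent of $N$ in (14) is $\varepsilon^2-(s-2)\varepsilon$ for finite $s$, and $y-1+\varepsilon^2$ for $s=\infty$. Both are negative.

If $\lambda_*=\infty$, then (15) is immediate, and (16) follows from (14) because $\mu\le d$. Otherwise the exponent in (15) is at most

$$(r-1)(1+\theta-\ell)-\frac{ra(1+\theta)}2-d\lambda'+Cr\varepsilon\le(r-1)(\ell_2'-\ell+2C\varepsilon)<0.$$

Here we used that (5) increases with $k$. The constant $C$ does not depend on $r$, so one $\varepsilon$ serves for all $r$, even when $k=\infty$. If $\lambda_*=0$, then (16) holds because $\rho_N\equiv1$. If $0<\lambda_*<\infty$, the exponent in (16) is at most $(\mu-d)_+\lambda'-(1+\theta)/2+O(\varepsilon)<0$.

Select the first good slot of level $N$ in $[1,n]$. Replace its center $z$ by an independent copy $z'$, and let $W'$ be the resulting version of $W$. Put $W'=W$ if there is no such slot. For large $n$ the point $x=z+hu_0$ lies in the ball of radius $n^\lambda$, and

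$$W(x)-W'(x)=B_N\sum_{i\text{ owned}}\Big[G\Big(u_0-\frac{\chi_i}h\Big)-G\Big(u_0+\frac{z-z'-\chi_i}h\Big)\Big].$$

Since $|z-z'|/h\to\infty$ in probability, the brackets are $G(u_0)+o_p(1)$ uniformly in $i$. By (18), with probability tending to one,

$$\|W-W'\|\ge cN^{y+b}\ge cN^{(1-\theta)/2+\varepsilon}.$$

Given everything except the selected center, $W$ and $W'$ are independent and identically distributed. For $u=n^{(1-\theta)/2+\varepsilon/2}$, Jensen's inequality therefore gives

$$P(\|W\|\le u)^2\le P(\|W\|\le u,\ \|W'\|\le u)\le P(\|W-W'\|\le2u)\to0.$$

*Case B: $\beta_1\le\beta<\beta_0$.* Here $k$ is finite, since $\beta_0<\beta_1$ when $k=\infty$. Fix $\beta'\in(\beta,\beta_0)$ and let $\sigma=1-2/s$. The inequality $\beta'>\beta_1$ says that $\beta'\sigma-1>\theta(1+\beta')$. So $\ell_0=\theta\sigma/(\beta'\sigma-1)$ is positive and satisfies

$$(1+\beta')\ell_0<1,\qquad\theta=\ell_0(\beta'-1/\sigma).$$

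Take

$$\ell=\ell_0+3\varepsilon,\qquad w=\beta'\ell_0+\varepsilon,\qquad b=\frac{\ell_0}{s-2},\qquad q_N=\rho_N=1.$$

Let $z=\pm z_0$ with equal probabilities, where $|z_0|=1/2$. We can take $\Omega_N=CN^{\theta'}$.

For small $\varepsilon$, (13) and (16) hold. The exponent in (14) is at most $d\varepsilon^2-\varepsilon<0$. The exponent in (15) is at most

$$-w+k(\tau b+\theta')=(k-1)\ell_0(\beta'-\beta_0)+O(\varepsilon)<0.$$

Consider the deterministic point $x_n=z_0+hu_0$. Condition on everything except the centers of the good slots in (18). Then $W(x_n)$ is a constant plus a sum with independent fair signs, with one term of modulus at least $cB_NL_N$ for each of these slots. By (F4) and (18), $P(|W(x_n)|\le u)\to0$ whenever $u=o(N^{b+\ell+(1-w-\ell)/2})$. This exponent equals $(1-\theta)/2+\varepsilon$, which completes the proof. ■

**Proof of Theorem 4.** At $\theta=d/(d+4)$ and $k\ge3$, for any admissible $s$,

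$$\beta_0\le\frac32\cdot\frac s{s-2}\le\frac{d+2}2\cdot\frac s{s-2}\le\beta_1. \tag{19}$$

Thus $\beta^*=\min(\beta_1,\beta_2)$, which is (7) when $s=\infty$. Taylor's theorem and the symmetry of $K$ give $\sup_x|E\hat f(x)-f(x)|\le Ch^2=Cr_n$. The first assertion now follows from Theorem 2.

For the second, use Case A of Theorem 3. Its marginal density is a mixture of $f_0$ and the densities of $z+\chi_i$. Since $\rho_N\ge1$, these have derivatives of each order bounded uniformly in $N$. So Assumption 4 holds and the bias is again $O(r_n)$. ■

**Proof of Theorem 5.** Suppose $\beta>\beta^*$. This remains true for some $\lambda>\zeta/\mu$, and $A_n\subset\{|x|\le n^\lambda\}$ for large $n$. Let $\hat g(x)=(nh^d)^{-1}\sum_iY_iK((x-X_i)/h)$. Apply Theorem 2 to the responses $Y_i$ and $1$, and bound the biases as above. This shows that $\hat g-mf$ and $\hat f-f$ are $O_p(r_n)$ uniformly on $A_n$. Since $r_n=o(\delta_n)$, we have $\inf_{A_n}\hat f\ge\delta_n/2$ with probability tending to one. The first assertion follows from

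$$\hat m-m=\frac{(\hat g-mf)-m(\hat f-f)}{\hat f}.$$

Suppose $\beta<\beta^*$. By (19), Case A applies. We may take $\lambda'=\zeta/\mu$, since $(\mu-d)\lambda'<1/2$. Make two changes to the construction. Use $f_0(x)\propto(1+|x|^2)^{-\mu/2}$, and multiply the responses by independent fair signs, one for each slot and one for each background observation. Then $m=0$, and the verification of Assumptions 2–4 is unchanged. Moreover $f\ge f_0/2$, and (16) gives $f(x)\le C(1+|x|)^{-\mu}$. So Assumption 5 holds.

Let $x=z+hu_0$, where $z$ is the center of the selected slot and $K(u_0)>0$. With probability tending to one, $\rho_N/\log N\le|x|\le\rho_N$. On this event, for large $n$,

$$\delta_n\le f(x)\le n^{-\zeta+o(1)},$$

and in particular $x\in A_n$.

The observations not owned by the selected slot are independent of $z$. Given $z$, their expected contribution to the denominator of $\hat m(x)$ is at most $nv(f(x)+Ch^2)$. The selected slot adds at most $CN^y$. For small $\varepsilon$ we have $y\le(1-\theta)/2+2\varepsilon<1-\theta-\zeta$. Hence the denominator is at most $n^{1-\theta-\zeta+\varepsilon/4}$ with probability tending to one.

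The selected slot contributes a term of modulus at least $cN^{(1-\theta)/2+\varepsilon}$ to the numerator. Its sign is fair and independent of everything else. So the whole numerator has at least this modulus with conditional probability at least $1/2$. Therefore $|\hat m(x)|>n^{\varepsilon/2}\delta_n^{-1}r_n$ with probability at least $1/2-o(1)$. ■
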